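\documentclass[12pt]{article}
\usepackage[margin=2.9cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Optimal Classification under Capacity Constraints:\\ A Proof by Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When only a fixed fraction of a population can be examined, one wants the classifier that finds the most members of a rare class within that allowance. Fraiman and Fraiman identify this classifier as a likelihood-ratio rule and deduce that it is a Bayes rule for a modified prior. We give a shorter route to both statements by taking them in the opposite order. If a Bayes rule uses the whole capacity, a feasible competitor with more detections must raise fewer false alarms, and so would beat the Bayes rule. The proof needs no posterior probabilities, no change of threshold and no Lagrange multiplier for the capacity, and it gives optimality and uniqueness together. The same reasoning covers ties, the capacity-adjusted detection rate and nonlinear costs.
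\end{abstract}

\tableofcontents

\section{Introduction}

A clinic can recall only so many patients, and a bank can audit only so many payments. In such settings a correct alert and a false alarm draw on the same resource. Once that resource is fully used, the only way to make room for more correct alerts is to raise fewer false ones.

Fraiman and Fraiman~\cite{FF} formalize the problem as that of maximizing sensitivity to a minority class of prevalence $\pi_0$, while flagging at most a proportion $b\pi_0$ of all observations. The result they single out as central consists of their Propositions~1 and~2: the optimal classifier thresholds the likelihood ratio at the level that exhausts the capacity, and it is the Bayes classifier for a suitable prior. We show that the observation of the previous paragraph, together with the form of the Bayes rule, is already a proof of this result.

The paper has two contributions. First, we prove both propositions in a few lines, under the assumptions of~\cite{FF} and with uniqueness of the optimal rule (Theorem~\ref{thm:main}). No outside result is invoked beyond elementary properties of the integral.

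Second, we apply the same argument to two points that are not proved in~\cite{FF}. It gives an optimal deterministic classifier when no threshold meets the capacity exactly (Proposition~\ref{prop:all}), and it shows that this classifier maximizes the capacity-adjusted detection rate even against competitors that exceed the capacity (Corollary~\ref{cor:M}). The consistency theorems of~\cite{FF} for particular learning methods are separate results and are not treated here.

Section~\ref{sec:theory} contains the proofs. Section~\ref{sec:ext} deals with several classes and with nonlinear costs, and Section~\ref{sec:concl} closes the paper.

\subsection*{Relation to existing work}

The optimality statement is a case of the lemma of Neyman and Pearson~\cite{NP}, with the marginal law of the features as null hypothesis. In classification it was proved by Cl\'emen\c{c}on and Vayatis~\cite[Proposition~1]{CV} for a fixed selection rate, and by Tasche~\cite[Theorem~2.4 and Remark~2.5(v)]{Tasche} for inequality constraints and randomized rules. These are the closest earlier results. Both proofs center the posterior probability at one of its quantiles, which acts as a multiplier for the constraint. This is the shortest complete argument we know of, and Remark~\ref{rem:compare} compares it with ours. The proof in~\cite{FF} allocates capacity greedily by benefit per unit of mass, and takes the optimality of that allocation as evident. For finitely many scores this is the fractional knapsack argument used by Benger and Ligett~\cite{BL}. Tabri~\cite{Tabri} has recently derived the Neyman--Pearson lemma from a matching duality.

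The ideas we use are classical. That a Bayes rule cannot be strictly improved under every hypothesis at once belongs to Wald's decision theory~\cite{Wald}. DeGroot and Schervish~\cite[Section~9.2]{DS} obtain the Neyman--Pearson lemma in this way, when the constraint bounds one of the two error probabilities. That a fixed selection rate ties the two errors together is noted in~\cite[Remark~1]{CV}, and it underlies the treatment of workforce constraints in ROC space by Provost and Fawcett~\cite{PF}. Our contribution is limited to combining these two facts into a direct proof, with no reduction to a testing problem.

\section{Theoretical Framework}
\label{sec:theory}

After fixing notation (Section~\ref{sub:setup}), we prove the main theorem (Section~\ref{sub:opt}). Sections~\ref{sub:bayes} and~\ref{sub:metric} are complements, and the main proof does not depend on them.

\subsection{Setup and notation}
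\label{sub:setup}

Let $(X,Y)$ take values in $\mathbb{R}^d\times\{0,1\}$, with $0$ the label of the minority class. Write $\pi_k=\mathbb{P}(Y=k)\in(0,1)$, and suppose that the law $F_k$ of $X$ given $Y=k$ has a density $f_k:\mathbb{R}^d\to[0,\infty)$. We identify a measurable classifier $g$ with the \emph{region} $A=\{x:g(x)=0\}$ that it flags. Its sensitivity is $F_0(A)$, its false alarm rate is $F_1(A)$, and the proportion it flags is
\[
\mu(A)=\pi_0F_0(A)+\pi_1F_1(A).
\]
Fix $0<b\le 1/\pi_0$. A region is \emph{feasible} if $\mu(A)\le b\pi_0$, and \emph{optimal} if it maximizes $F_0$ among feasible regions.

If class $0$ had prior probability $p\in[0,1]$, the error probability of $A$ would be
\[
R_p(A)=p\,\bigl(1-F_0(A)\bigr)+(1-p)\,F_1(A)=p-\int_A h_p,
\qquad h_p=pf_0-(1-p)f_1 .
\]
Call $A$ a \emph{$p$-Bayes} region if it minimizes $R_p$ among all regions. The integral is largest exactly when it collects all of the positive part of $h_p$ and none of the negative part. Thus
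\begin{equation}\label{eq:bayes}
A\text{ is $p$-Bayes}\iff \{h_p>0\}\subseteq A\subseteq\{h_p\ge0\},
\end{equation}
where the inclusions hold up to Lebesgue-null sets, which are also $\mu$-null. The classical Bayes classifier for the prior $p$ flags $\{h_p>0\}$.

\subsection{The optimal classifier}
\label{sub:opt}

For $\gamma\ge0$ let $A_\gamma=\{x:f_0(x)>\gamma f_1(x)\}$. As in~\cite{FF}, the threshold is specified by requiring that the capacity be met exactly.

\begin{theorem}\label{thm:main}
Let $\gamma^\star\ge0$ satisfy $\mu(A_{\gamma^\star})=b\pi_0$. Then $A_{\gamma^\star}$ is optimal, and it is the only optimal region up to $\mu$-null sets. It is the region of the classical Bayes classifier for the prior $p=1/(1+\gamma^\star)$.
\end{theorem}

\begin{proof}
Write $B=A_{\gamma^\star}$. Since $h_p=p\,(f_0-\gamma^\star f_1)$, we have $B=\{h_p>0\}$, which is the last assertion.

Let $A$ be feasible with $F_0(A)\ge F_0(B)$. Because $\mu(A)\le\mu(B)$, we must have $F_1(A)\le F_1(B)$. Thus $A$ errs no more often than $B$ in either class, so $A$ is $p$-Bayes too, and by~\eqref{eq:bayes} it contains $B$ up to a null set. But $B$ already uses the whole capacity, so $A=B$ up to a $\mu$-null set. Every other feasible region therefore has strictly smaller sensitivity.
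\end{proof}

\begin{remark}\label{rem:compare}
To reach the same conclusion by the method of~\cite{CV,Tasche}, or by the usual proof of the Neyman--Pearson lemma for the pair $(\mu,F_0)$, one proceeds in three steps. First one introduces
\[
\eta=\frac{\pi_0f_0}{\pi_0f_0+\pi_1f_1},
\qquad
t=\frac{\pi_0\gamma^\star}{\pi_0\gamma^\star+\pi_1},
\]
and checks that $B=\{\eta>t\}$ up to a $\mu$-null set. Next one writes
\[
\pi_0\bigl(F_0(B)-F_0(A)\bigr)
=\int(\eta-t)(\mathbf 1_B-\mathbf 1_A)\,d\mu+t\,\bigl(\mu(B)-\mu(A)\bigr)
\]
and checks the sign of each term. Finally one examines the case of equality. The Bayes property is then a further statement.

The proof above dispenses with the change of variables and with this decomposition. The pointwise sign argument survives only as~\eqref{eq:bayes}, the description of the Bayes rule to which the theorem refers in any case. The values of $\pi_0$ and $\pi_1$ enter no computation, since only their positivity is used. The known proof is itself short, so the saving is a few lines, but those are the lines that require the constraint to be linear (see Section~\ref{sub:cost}).
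\end{remark}

\subsection{The Bayes equivalence at every capacity}
\label{sub:bayes}

The function $\gamma\mapsto\mu(A_\gamma)$ can jump over $b\pi_0$, and then the threshold specified in~\cite{FF} does not exist. The equivalence with a Bayes rule remains true, provided that ties are broken so as to fill the capacity.

\begin{proposition}\label{prop:all}
For every $0<b\le1/\pi_0$ there are a prior $p\in[0,1]$ and a $p$-Bayes region $B$ with $\mu(B)=b\pi_0$. For any such pair, $B$ is optimal and every optimal region is $p$-Bayes.
\end{proposition}

\begin{proof}
\textit{Step 1: optimality.} Let $(p,B)$ be such a pair and let $A$ be feasible. If $F_0(A)>F_0(B)$, then $\mu(A)\le\mu(B)$ forces $F_1(A)<F_1(B)$. Hence $R_p(A)<R_p(B)$, which is impossible. If $F_0(A)=F_0(B)$, then likewise $F_1(A)\le F_1(B)$, so $A$ is $p$-Bayes.

\textit{Step 2: existence.} We use the standard quantile construction. Put $r=f_1/(f_0+f_1)$, with $r=1$ where both densities vanish, so that $h_p=(p-r)(f_0+f_1)$. Let $p$ be the least $u\in[0,1]$ with $\mu(r\le u)\ge b\pi_0$. Then $\mu(r<p)\le b\pi_0\le\mu(r\le p)$. By~\eqref{eq:bayes}, each of the regions
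\[
B_s=\{x:r(x)<p\}\cup\{x:r(x)=p,\ x_1\le s\},\qquad s\in[-\infty,\infty],
\]
is $p$-Bayes. Hyperplanes are $\mu$-null, so $\mu(B_s)$ moves continuously from $\mu(r<p)$ to $\mu(r\le p)$, and it equals $b\pi_0$ for some $s$.
\end{proof}

In particular, the modified prior can always be taken to be the $b\pi_0$-quantile of $r(X)$. The values $p=1$ and $p=0$, which correspond to the thresholds $0$ and $\infty$, need no separate treatment.

\subsubsection{An illustration with ties}

Let $F_0$ be uniform on $[0,1]$ and $F_1$ uniform on $[0,2]$, and take $\pi_0=0.01$ and $b=2$. Then $\mu(A_\gamma)=0.505$ for $0\le\gamma<2$ and $\mu(A_\gamma)=0$ for $\gamma\ge2$, so no threshold gives the capacity $0.02$. Here $r=1/3$ on $[0,1]$ and $r=1$ elsewhere. The construction yields $p=1/3$ and $B=[0,4/101]$. Any other subset of $[0,1]$ of the same Lebesgue measure is optimal as well, so uniqueness cannot be added to Proposition~\ref{prop:all}.

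\subsection{The capacity-adjusted detection rate}
\label{sub:metric}

To score classifiers that may flag too much, Fraiman and Fraiman define
\[
M(A)=w\,F_0(A),
\qquad
w=\begin{cases}1&\text{if }\mu(A)\le b\pi_0,\\ b\pi_0/\mu(A)&\text{otherwise,}\end{cases}
\]
and state that the optimal classifier maximizes $M$. For infeasible competitors this calls for an argument, and the previous one applies.

\begin{corollary}\label{cor:M}
Let $B$ be a $p$-Bayes region with $\mu(B)=b\pi_0$. Then $M(A)\le M(B)$ for every region $A$.
\end{corollary}

\begin{proof}
Suppose that $wF_0(A)>F_0(B)$. Since $w\mu(A)\le\mu(B)$, we get $wF_1(A)<F_1(B)$. Hence $w\int_Ah_p>\int_Bh_p=\int\max(h_p,0)$, which is impossible for $0<w\le1$.
\end{proof}

\section{Extensions}
\label{sec:ext}

\subsection{Several classes}

Suppose that there are several majority classes $j\ge1$, with probabilities $\pi_j$ and densities $f_j$, and that both the objective and the constraint concern only the label $0$. Merging the majority classes into one, with density $\sum_{j\ge1}\pi_jf_j/(1-\pi_0)$, changes neither $F_0$ nor $\mu$. All the results of Section~\ref{sec:theory} therefore hold with this density in place of $f_1$.

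\subsection{Nonlinear costs}
\label{sub:cost}

Confirmed cases and false alarms may take different amounts of work, and the cost of that work may include overtime or fixed charges. Suppose that a region $A$ is feasible when $c(F_0(A),F_1(A))\le\kappa$, where $c:[0,1]^2\to\mathbb{R}$ is strictly increasing in each argument. No convexity or continuity is assumed.

If $B=A_\gamma$ has cost exactly $\kappa$, then it is again the unique optimal region up to $\mu$-null sets, by the proof of Theorem~\ref{thm:main}. Indeed, a feasible $A$ with $F_0(A)\ge F_0(B)$ has $F_1(A)\le F_1(B)$. It is thus Bayes for the prior $1/(1+\gamma)$ and contains $B$ up to a null set. If $\mu(A\setminus B)$ were positive, the cost of $A$ would exceed $\kappa$.

\section{Conclusions}
\label{sec:concl}

A Bayes rule, for any prior, is the most sensitive classifier among those that flag no more than it does. Seen in this way, the equivalence with a reweighted Bayes classifier in~\cite{FF} is the reason why the likelihood-ratio rule is optimal, and the two statements have a single proof. The only property of the constraint that this proof uses is that detections and false alarms both consume capacity.

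\end{document}
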